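# Optimal Backlog and Hard Violation from Gradient Predictions in Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints when the learner can predict the gradients of the constraints, but not their values. Existing optimistic bounds on hard violation depend on the error $\mathcal E_T(g^+)$ in predicting the gradient of the *positive part* of the constraint. This error can be nearly linear in $T$ even when the constraint gradient is known exactly. We determine what is achievable in terms of the error $\mathcal E_T(g)$ on the constraint gradient itself.

For convex losses and $m$ constraints, our algorithm has regret $O(1+\sqrt{\mathcal E_T(f)})$. On every time interval, it keeps the accumulated value of every constraint below $O(\log(mT)+\sqrt{\mathcal E_T(g)\log(mT)})$. For one constraint and strongly convex losses, it has regret $O(\log(2+\mathcal E_T(f)))$ and hard violation $O(\log T+\sqrt{\mathcal E_T(g)\log T})$. The bounds are dimension-free, need no Slater condition, and use two projections per round.

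We prove matching lower bounds. For $\mu$-strongly convex losses, regret budget $R$ and prediction error $E$, the minimax hard violation is
$$\Theta\Big(\tfrac1\mu\log\big(1+\tfrac{\mu T}{R}\big)+\sqrt{E\log T}\Big)$$
over a wide range of parameters, including the limit $\mu=0$. We also prove, for smooth constraints, the conjecture of Lekeufack and Jordan that known constraints allow $O(\log T)$ hard violation.

## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner picks an action $x_t$ and only then sees a convex loss $f_t$ and a convex constraint $g_t$. It aims for small regret against the actions that satisfy every constraint, and for small violation. Violation is measured in two standard ways. The *long-term* violation $\sum_t g_t(x_t)$ lets slack offset excess, as in a queue. The *hard* violation, or CCV, is $\sum_t g_t^+(x_t)$, where $g^+=\max\{g,0\}$. Without further information, the best dimension-free bounds on both are $\tilde O(\sqrt T)$.

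Lekeufack and Jordan (2024) showed that predictions help. They obtain regret $O(\sqrt{\mathcal E_T(f)})$ and CCV $O(\sqrt{\mathcal E_T(g^+)}\log T)$, where $\mathcal E_T(h)$ is the total squared error in predicting $\nabla h_t$. However, $\nabla g_t^+$ jumps from $0$ to $\nabla g_t$ at the boundary of the feasible set. To predict it, one must already know whether the next action will be feasible. Because of this jump, their analysis does not give polylogarithmic CCV even when $g_t$ is known. They conjectured that $O(\log T)$ is attainable in that case, and they left strongly convex losses open.

A more natural predictor forecasts $\nabla g_t$. For example, it may know how much of a resource each action consumes, but not how much will be available. Our main result is the following: *predictions of $\nabla g_t$ give a square-root error bound on long-term violation for all convex losses, whereas their effect on hard violation is governed by the curvature of the losses.* In detail:

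1. For convex losses and $m$ constraints, we bound the long-term violation on every interval by $O(\log(mT)+\sqrt{\mathcal E_T(g)\log(mT)})$, at optimistic regret (Theorem 4). The errors need not be known in advance.
2. For one constraint, the same algorithm has CCV $O(\frac1\mu\log(1+\mu T/R)+\log T+\sqrt{\mathcal E_T(g)\log T})$, where $R$ is a regret budget (Theorem 5). With strongly convex losses and exact gradient predictions, this is $O(\log T)$.
3. The conjecture above holds for smooth constraints (Corollary 6).
4. With strongly convex losses, a predicted strictly feasible action in each round gives $O(\log T)$ CCV for arbitrary nonsmooth constraints (Theorem 7). Predictions with a small constant error in every round can supply such an action.
5. The rates in Theorems 4 and 5 are optimal (Corollary 11). Exact gradient predictions cannot improve on $\sqrt T$ CCV if the losses are linear and the regret is $O(\sqrt T)$, or if there are two constraints.

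Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents a meta-algorithm. Sections 5 and 6 derive the long-term and hard guarantees from it, and Section 7 gives the lower bounds.

| Reference | Information on the constraints | Losses | Regret | Violation |
|---|---|---|---|---|
| Sinha and Vaze (2024) | none | convex | $\sqrt T$ | $\sqrt T\log T$ |
| Sinha and Vaze (2024) | none | strongly convex | $\log T$ | $\sqrt{T\log T}$ |
| Yi et al. (2023) | a common Slater point exists | strongly convex | $\log T$ | $\log T$ |
| Anderson et al. (2022) | exact values and gradients | convex, exactly predicted | $1$ | $\sqrt T$ **(L)** |
| Lekeufack and Jordan (2024) | predicted $\nabla g_t^+$ | convex | $\sqrt{\mathcal E_T(f)}$ | $\sqrt{\mathcal E_T(g^+)}\log T$ |
| **Theorem 4** | predicted $\nabla g_t$ | convex | $\sqrt{\mathcal E_T(f)}$ | $\log T+\sqrt{\mathcal E_T(g)\log T}$ **(L)** |
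| **Theorem 5** | predicted $\nabla g_t$ | strongly convex | $\log\mathcal E_T(f)$ | $\log T+\sqrt{\mathcal E_T(g)\log T}$ |
| **Theorem 7** | a safe action each round | strongly convex | $\log\mathcal E_T(f)$ | $\log T$ |

*Table 1: Dimension-free rates for one adversarial constraint, omitting constants. **(L)** marks long-term violation. The other entries are hard violation.*

## 2 Related Work

**Optimistic OCO.** Chiang et al. (2012) and Rakhlin and Sridharan (2013) bounded regret by the square root of the prediction error, and we use their two-step update. Bounds logarithmic in the gradient variation are known for strongly convex losses (Zhang et al., 2022). Dekel et al. (2017) and Bhaskara et al. (2020) showed that weak hints about the loss give logarithmic regret on curved domains. Theorem 7 is an analogue for constraints.

**Constrained OCO.** Mahdavi et al. (2012) studied long-term violation of a fixed constraint. Under Slater's condition, Yu and Neely (2020) reduced it to $O(1)$, and Hutchinson and Alizadeh (2025) obtained per-round feasibility by tightening the constraint. For adversarial constraints, Mannor et al. (2009) showed that one cannot compete with actions that are feasible only on average. The rates of Sinha and Vaze (2024) and Yi et al. (2023) are in Table 1.

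Methods that use the intersection of all past constraints can have smaller CCV, even logarithmic CCV for strongly convex losses, but their bounds depend on the dimension (Sarkar and Sinha, 2026; Balasundaram et al., 2026; Sarkar and Chakrabartty, 2026).

**Optimistic COCO.** Qiu et al. (2023) treat fixed constraints under Slater's condition. Anderson et al. (2022) treat long-term violation of adversarial constraints, using predictions of both values and gradients. They note that a tuning for perfect predictions gives $O(1)$ violation, but puts the regret at risk when the predictions are wrong. Abdullah et al. (2026a,b) extend the $\mathcal E_T(g^+)$ bounds to memory and dynamic comparators.

**Techniques.** Several ingredients come from earlier work.

- Exponential multipliers for COCO are due to Sinha and Vaze (2024). Yu et al. (2026) apply them to a signed queue from which a correction term is subtracted, as we do.
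- Yu and Neely (2020) add the latest constraint value to the multiplier.
- Summing over a grid of rates follows Koolen and van Erven (2015), and the floor on the weights follows Herbster and Warmuth (1998).
- Setting aside part of each new record is an idea from Dawid et al. (2011).
- Our step-size recursion is in the style of de Rooij et al. (2014).

## 3 Preliminaries

### 3.1 Problem setup and notation

Let $\mathcal X_0\subset\mathbb R^d$ be the action set, $\|\cdot\|$ the Euclidean norm, and $\Pi$ the projection onto $\mathcal X_0$. We write $\nabla h(x)$ for the subgradient of $h$ reported to the learner. In each round $t\in[T]$:

1. The learner receives predicted gradient fields $\nabla\hat f_t$ and $\nabla\hat g_{t,1},\dots,\nabla\hat g_{t,m}$, and plays $x_t\in\mathcal X_0$.
2. Nature, having seen $x_t$, picks a loss $f_t$ and constraints $g_{t,1},\dots,g_{t,m}$.
3. The learner observes $\nabla f_t(x_t)$ and all $g_{t,k}(x_t)$ and $\nabla g_{t,k}(x_t)$.

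We drop the index $k$ when $m=1$. The comparators are $\mathcal X=\{u\in\mathcal X_0: g_{t,k}(u)\le0\text{ for all }t,k\}$. Define
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T\max_k g_{t,k}^+(x_t).$$

The *backlog* of constraint $k$ is the maximum of $\sum_{t\in I}g_{t,k}(x_t)$ over all intervals $I\subseteq[T]$, including the empty one. It equals the largest value reached by the queue $Q_t=(Q_{t-1}+g_{t,k}(x_t))^+$ started at $Q_0=0$.

For a sequence of functions $h=(h_t)$, the prediction errors are
$$\varepsilon_t(h)=\|\nabla h_t(x_t)-\nabla\hat h_t(x_t)\|^2,\qquad \mathcal E_I(h)=\sum_{t\in I}\varepsilon_t(h),\qquad \mathcal E_t(h)=\mathcal E_{[t]}(h).$$

### 3.2 Assumptions

The unit bounds below are a normalization.

**Assumption 1 (Convexity and boundedness).** The set $\mathcal X_0$ is closed and convex, with diameter at most $1$. All functions are convex with subgradients of norm at most $1$, and $|g_{t,k}|\le1$. The losses are $\mu$-strongly convex for a known $\mu\in[0,1]$, where $\mu=0$ means merely convex.

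**Assumption 2 (Feasibility).** The set $\mathcal X$ is nonempty.

**Assumption 3 (Regular predictions).** The predicted fields have norm at most $1$. Each $\nabla\hat f_t$ is $L_f$-Lipschitz and each $\nabla\hat g_{t,k}$ is $L_g$-Lipschitz, for known $L_f$ and $L_g$.

These assumptions are in force throughout, and they imply $\varepsilon_t\le4$. Only the predictions need to be smooth. Given a regret budget $R>0$, let
$$H(s)=\int_0^s\frac{dx}{R+\mu x}.$$
Thus $H(s)=\frac1\mu\log(1+\mu s/R)$ for $\mu>0$, and $H(s)=s/R$ for $\mu=0$.

## 4 A Meta-Algorithm with Signed Exponential Weights

We keep one weight for each constraint and each rate in a dyadic grid. Given a top rate $\bar\theta\le1/8$, let
$$\Theta=\{\bar\theta2^{-i}:0\le i\le\lceil\log_2\sqrt T\rceil\},\qquad J=[m]\times\Theta,\qquad \omega=\frac1{|J|(T+1)}.$$
For $j=(k,\theta)\in J$, write $\theta_j=\theta$ and $g_{t,j}=g_{t,k}$.

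> **Algorithm 1 (Meta-algorithm)**
>
> **Require:** $R\ge4+4L_f$, $y_1\in\mathcal X_0$, and a step rule with top rate $\bar\theta$.
>
> Set $\rho_1=R$ and $W_{1,j}=M_{1,j}=\omega$ for all $j$. For $t=1,\dots,T$:
>
> 1. Set $\sigma_t=\rho_t+\mu t/2+\sum_jM_{t,j}$.
> 2. Run the step rule. It plays $x_t$ and returns $y_{t+1}\in\mathcal X_0$ and increments $z_{t,j}$.
> 3. For each $j$, set $\tilde W_{t,j}=W_{t,j}\exp(\theta_jz_{t,j})$, and then
> $$M_{t+1,j}=\max\Big\{M_{t,j},\frac{M_{t,j}+\tilde W_{t,j}}2\Big\},\qquad W_{t+1,j}=\max\big\{\omega,\min\{\tilde W_{t,j},M_{t+1,j}\}\big\}.$$
> 4. Set $\rho_{t+1}=\rho_t+\varepsilon_t(f)/\sigma_t$.

One can think of $W_{t,j}$ as negative regret earned through past violations, and of $M_{t,j}$ as its record. The inverse step size $\sigma_t$ must dominate the weights, and every increase of $\sigma_t$ costs regret. Since a signed queue can fall again, this cost has to be paid in advance. Step 3 does so by setting aside half of any excess over the record.

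**Definition 1.** A step rule is *valid* if, for every $t$ and every $u\in\mathcal X$,
$$f_t(x_t)-f_t(u)+\sum_j(\tilde W_{t,j}-W_{t,j})\le\Delta_t(u)+\frac{2\varepsilon_t(f)}{\sigma_t},\tag{1}$$
where $\Delta_t(u)=\frac{\sigma_t-\mu/2}2\|y_t-u\|^2-\frac{\sigma_t}2\|y_{t+1}-u\|^2$.

Let $\Lambda=\log\big((9T+R)/\omega\big)$. This is $O(\log(mT))$ when $R\le T$.

**Lemma 2 (Regret decomposition).** *With a valid step rule, for every $u\in\mathcal X$,*
$$\mathrm{Regret}_T(u)\le1+\frac R2+\min\Big\{5\sqrt{\mathcal E_T(f)},\ 20H\big(\mathcal E_T(f)\big)\Big\}.\tag{2}$$
*For every $j\in J$ and every interval $I$,*
$$\sum_{t\in I}z_{t,j}\le\frac{2\Lambda}{\theta_j}.\tag{3}$$

*Proof.* Fix $j$ and drop it from the notation. If $\tilde W_t>M_t$, then $W_{t+1}=M_{t+1}$ and $\tilde W_t=2M_{t+1}-M_t\le M_{t+1}^2/M_t$. Otherwise $M_{t+1}=M_t$ and $W_{t+1}=\max\{\omega,\tilde W_t\}$. In both cases $\omega\le W_{t+1}\le M_{t+1}$, and
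$$W_{t+1}+(M_{t+1}-M_t)-\omega\ \le\ \tilde W_t\ \le\ W_{t+1}\frac{M_{t+1}}{M_t}.\tag{4}$$
Summing the left inequality over $t$ and $j$ gives $\sum_{t,j}(\tilde W_{t,j}-W_{t,j})\ge\sum_jM_{T+1,j}-1$.

The sequence $r_t=\rho_t+\sum_jM_{t,j}$ is nondecreasing. With $r_0=0$, the coefficient of $\|y_t-u\|^2$ in $\sum_s\Delta_s(u)$ is $(r_t-r_{t-1})/2$ for $t\le T$, and it is negative for $t=T+1$. Hence $\sum_t\Delta_t(u)\le r_T/2$. Summing (1) now yields
$$\mathrm{Regret}_T(u)+\frac12\sum_jM_{T+1,j}\le1+\frac R2+\frac52(\rho_{T+1}-R).\tag{5}$$

We bound $\rho_{T+1}$ in two ways. First, $\varepsilon_t(f)/\sigma_t\le1$ and $\sigma_t\ge\rho_t\ge4$, so $\rho_{t+1}^2-\rho_t^2\le3\varepsilon_t(f)$. This gives $\rho_{T+1}-R\le\sqrt{3\mathcal E_T(f)}$. Second, $\mathcal E_t(f)\le4t$, so
$$\rho_{T+1}-R\le\sum_t\frac{\varepsilon_t(f)}{R+\mu\mathcal E_t(f)/8}\le8H\big(\mathcal E_T(f)\big).$$
Together with (5), these prove (2).

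For (3), use $\mathrm{Regret}_T(u)\ge-T$ and $\rho_{T+1}-R\le T$ in (5). This gives $\sum_jM_{T+1,j}\le9T+R$, so all weights and records lie in $[\omega,\omega e^\Lambda]$. By the right inequality in (4),
$$\theta_jz_{t,j}\le\log\frac{W_{t+1,j}}{W_{t,j}}+\log\frac{M_{t+1,j}}{M_{t,j}}.$$
Both terms telescope over $I$, and each sum is at most $\Lambda$. ∎

We will choose the rate in hindsight. For $0\le S\le T/\bar\theta^2$,
$$\min_{\theta\in\Theta}\Big(\frac{2\Lambda}\theta+\theta S\Big)\le\frac{4\Lambda}{\bar\theta}+3\sqrt{2\Lambda S}.\tag{6}$$
Indeed, $\theta^\star=\sqrt{2\Lambda/S}$ is at least $\min\Theta$. Take $\theta=\bar\theta$ if $\theta^\star\ge\bar\theta$, and otherwise take $\theta\in[\theta^\star/2,\theta^\star]$.

## 5 Backlog Guarantees

> **Algorithm 2 (Step rule for gradient predictions)**, with $\bar\theta=1/(8+4L_g)$
>
> 1. Set $\hat q_t=\nabla\hat f_t(y_t)+\sum_j\theta_jW_{t,j}\nabla\hat g_{t,j}(y_t)$ and play $x_t=\Pi(y_t-\hat q_t/\sigma_t)$.
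> 2. *Slack round.* If $m=1$ and $g_t(x_t)<-3/\sigma_t$, set $q_t=\nabla f_t(x_t)$ and $z_{t,j}=-3/\sigma_t$.
> 3. *Regular round.* Otherwise set
> $$q_t=\nabla f_t(x_t)+\sum_j\theta_jW_{t,j}\big(1+\theta_jg_{t,j}(x_t)\big)\nabla g_{t,j}(x_t),\qquad z_{t,j}=g_{t,j}(x_t)-3\theta_j\varepsilon_t(g_j).$$
> 4. Set $y_{t+1}=\Pi(y_t-q_t/\sigma_t)$.

The learner always moves against the predicted constraint gradients, whether or not it expects a violation. Two observations make this affordable.

**Constraint values need not be predicted.** Let $\xi_j=\theta_jg_{t,j}(x_t)$. The update multiplies the $j$th multiplier by $1+\xi_j$ after the value is seen. This earns a surplus $W_{t,j}\xi_j^2$. The surplus pays both for the curvature of the exponential and for the mismatch with the multiplier used to choose $x_t$.

**A needless precaution has only linear cost.** Let $\lambda_t=\sum_j\theta_jW_{t,j}$, and suppose that a single constraint turns out to be slack. Treating this as a wrong prediction of $\nabla g_t^+$ would cost about $\lambda_t^2/\sigma_t$. But the precaution moved the action by at most $\lambda_t/\sigma_t$, so the loss rose by at most that much. A decrease of $3/\sigma_t$ in the queue pays for it.

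**Lemma 3.** *Algorithm 2 is a valid step rule.*

The proof is in Appendix A.

**Theorem 4 (Optimistic regret and backlog).** *Algorithm 1 with Algorithm 2 has the regret bound (2). For every constraint $k$ and every interval $I\subseteq[T]$,*
$$\sum_{t\in I}g_{t,k}(x_t)\le(32+16L_g)\Lambda+8\sqrt{\Lambda\,\mathcal E_I(g_k)}.\tag{7}$$

*Proof.* Lemmas 2 and 3 give (2) and (3). For $j=(k,\theta)$, every round has $g_{t,k}(x_t)\le z_{t,j}+3\theta\varepsilon_t(g_k)$. So the left side of (7) is at most $2\Lambda/\theta+3\theta\mathcal E_I(g_k)$ for every $\theta\in\Theta$. Apply (6) with $S=3\mathcal E_I(g_k)\le12T$. ∎

Each constraint is charged only for its own error, and only within $I$. With exact gradient predictions and $L_f,L_g,R=O(1)$, the regret is $O(1)$ and every backlog is $O(\log(mT))$, however the constraint values vary.

**Remark.** Theorem 4 allows nonsmooth constraints, so it also applies to $g_t^+$ with predictions of $\nabla g_t^+$. For $L_g=O(1)$ this gives $\mathrm{CCV}_T=O(\log T+\sqrt{\mathcal E_T(g^+)\log T})$. It therefore recovers and sharpens the Euclidean static guarantee of Lekeufack and Jordan (2024).

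## 6 Hard Violation Guarantees

Throughout this section, $m=1$.

### 6.1 Predicted gradients

**Theorem 5 (CCV from gradient predictions).** *Algorithm 1 with Algorithm 2 has the regret bound (2). The bound (7) remains true with $g_t(x_t)$ replaced by $\max\{g_t(x_t),-3/\sigma_t\}$. Consequently,*
$$\mathrm{CCV}_T\le6H(T)+(32+16L_g)\Lambda+8\sqrt{\Lambda\,\mathcal E_T(g)}.\tag{8}$$

*Proof.* In both kinds of round, $\max\{g_t(x_t),-3/\sigma_t\}\le z_{t,j}+3\theta_j\varepsilon_t(g)$. So the proof of Theorem 4 applies unchanged. For (8), use $g^+\le\max\{g,-3/\sigma_t\}+3/\sigma_t$ together with
$$\sum_t\frac1{\sigma_t}\le\sum_t\frac1{R+\mu t/2}\le2H(T).\qquad∎$$

For $\mu>0$ and $L_f,L_g,R=O(1)$, this reads
$$\mathrm{Regret}_T(u)=O\Big(\frac{\log(2+\mathcal E_T(f))}\mu\Big),\qquad\mathrm{CCV}_T=O\Big(\frac{\log T}\mu+\sqrt{\mathcal E_T(g)\log T}\Big).$$

For $\mu=0$ and $R=\sqrt T$, the theorem says that the backlog bound holds even if each round is credited with at most $3/\sqrt T$ of slack.

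### 6.2 Known constraints

If the constraint values are also known, curvature is unnecessary.

**Corollary 6.** *Suppose each $g_t$ is revealed before round $t$ and has an $L_g$-Lipschitz gradient. For all convex losses, one can achieve (2) and $\mathrm{CCV}_T\le1+(32+16L_g)\Lambda$ with $O(\log T)$ projections onto $\mathcal X_0$ per round.*

*Proof.* For $\alpha\in[0,1]$, let $x(\alpha)$ be the action that Algorithm 2 would play given the predicted field $\alpha\nabla g_t$. The function $\phi(\alpha)=g_t(x(\alpha))$ is $1$-Lipschitz, because $\lambda_t\le\sigma_t$.

If $\phi(0)\le0$, take $\alpha=0$ and $\eta_t=0$. Otherwise, if $\phi(1)\ge0$, take $\alpha=1$ and $\eta_t=0$. In the remaining case, bisection finds $\alpha$ with $\eta_t:=\phi(\alpha)\in[0,1/T]$.

Play $x_t=x(\alpha)$, and give the algorithm the constraint $(g_t-\eta_t)^+$, which vanishes on $\mathcal X$. In each case $\alpha\nabla g_t(x_t)$ is a subgradient of this constraint at $x_t$. Reporting it makes the prediction error zero. The claim follows from Theorem 4 and $g_t^+\le(g_t-\eta_t)^++1/T$. ∎

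### 6.3 Predicted safe actions

Now $g_t$ may be any convex function, such as a maximum of many constraints. In place of $\nabla\hat g_t$, the learner receives a point $p_t\in\mathcal X_0$. This point is predicted to satisfy $g_t(p_t)\le-\nu$, for a given $\nu\in(0,1]$.

> **Algorithm 3 (Step rule for predicted safe actions)**, with $\bar\theta=\nu/8$
>
> 1. Set $\lambda_t=\sum_j\theta_jW_{t,j}$, $\delta_t=\lambda_t/(\nu\sigma_t)$ and $w_t=\Pi(y_t-\nabla\hat f_t(y_t)/\sigma_t)$.
> 2. Play $x_t=(1-\delta_t)w_t+\delta_tp_t$, and set $y_t'=\Pi(y_t-\nabla f_t(x_t)/\sigma_t)$.
> 3. If $g_t(x_t)\le0$, set $y_{t+1}=y_t'$ and $\kappa_t=0$. Otherwise set
> $$y_{t+1}=\Pi\big(y_t'-2\lambda_t\nabla g_t(x_t)/\sigma_t\big),\qquad\kappa_t=\big(1-\langle\nabla g_t(x_t),w_t-p_t\rangle/\nu\big)^+.$$
> 4. Set $z_{t,j}=g_t^+(x_t)-13/(\nu\sigma_t)-4\theta_j\kappa_t$.

**Theorem 7 (CCV from safe actions).** *Let $B_T$ be the sum of $1+2g_t^+(p_t)/\nu$ over the rounds with $g_t(p_t)>-\nu$. Algorithm 1 with Algorithm 3 has the regret bound (2), and*
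$$\mathrm{CCV}_T\le\frac{26H(T)+32\Lambda}\nu+9\sqrt{\Lambda B_T}.$$

The proof is in Appendix B.

For example, suppose that $\min_{\mathcal X_0}g_t\le-3\nu$ in each round and that a forecast $\hat g_t$ is uniformly within $\nu$ of $g_t$. Taking $p_t$ to minimize $\hat g_t$ gives $B_T=0$. Strongly convex losses then give logarithmic regret and CCV, although the total squared forecast error may be linear in $T$. No common Slater point is needed, and $\mathcal X$ may be a single point.

## 7 Lower Bounds

Let $\mathcal X_0$ be the ball of radius $1/2$ in $\mathbb R^{2T}$, and let $\mu\in[0,1/2]$. Call an instance *simple* if it satisfies our assumptions with $L_f\le1$, its loss gradients are predicted exactly, its constraints are affine, and their predicted fields are constant.

The learner may observe the entire functions after each round. It may also randomize, in which case guarantees are in expectation.

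**Theorem 8 (Curvature term).** *Let $m=1$ and $V\ge1$. Suppose an algorithm has regret at most $R$ and CCV at most $V$ on all simple instances with $\mathcal E_T(g)=0$. Then*
$$T\le49\,V(R+V)\,e^{4\mu V}.$$
*In particular, $V\ge H(T)/102$ whenever $R\ge\min\{1/\mu,\sqrt T\}$.*

**Theorem 9 (Error term).** *Let $m=1$ and $E>0$, and suppose $K=\lfloor\log_6\frac T{4(R+E+1)}\rfloor\ge1$. Suppose an algorithm has regret at most $R$ on all simple instances with $\mathcal E_T(g)\le E$. Then on one of them,*
$$\sum_tg_t(x_t)\ge\frac{\sqrt{EK}}{23}.$$
*The backlog and the CCV are at least as large.*

**Proposition 10 (Two constraints).** *For $m=2$, every algorithm has $\mathrm{CCV}_T\ge\sqrt T/2$ on some simple instance with exact gradient predictions.*

The proofs are in Appendix C. Theorem 8 with $\mu=0$ and $R=O(\sqrt T)$ forces CCV of order $\sqrt T$ even though $\mathcal E_T(g)=0$. So $\mathcal E_T(g^+)$ cannot simply be replaced by $\mathcal E_T(g)$ in the bound of Lekeufack and Jordan (2024). Their bound also shows that $\mathcal E_T(g^+)=\tilde\Omega(T)$ on such an instance.

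**Corollary 11 (Minimax rates).** *Fix $c\in(0,1)$. Let $T$ be large, $\mu\in[0,1/2]$, $8\le R\le T^{1-c}$ and $E\le T^{1-c}$. Consider instances of any dimension with $m=1$, $L_f,L_g\le1$, $\mathcal E_T(f)=0$ and $\mathcal E_T(g)\le E$. Among algorithms with regret at most $R$:*

a. *If $E\ge\log T$, the optimal worst-case backlog is $\Theta(\sqrt{E\log T})$.*

b. *If $R\ge\min\{1/\mu,\sqrt T\}$, the optimal worst-case CCV is $\Theta\big(H(T)+\sqrt{E\log T}\big)$.*

*The constants depend only on $c$, and one algorithm attains both rates.*

*Proof.* Here (2) is at most $R$, both $\Lambda$ and $K$ are $\Theta(\log T)$, and $H(T)\ge\log(1+T/R)\ge c\log T$. The upper bounds follow from Theorems 4 and 5. The lower bounds follow from Theorems 8 and 9. ∎

## 8 Conclusion

Predicting constraint gradients is enough to control backlog at the optimal rate, for all convex losses. For hard violation there is one further cost, $H(T)$, which ranges from $T/R$ for linear losses to $\log T$ for strongly convex ones.

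Our results are Euclidean and assume a known horizon, and the lower bounds use dimension linear in $T$. We have not shown that the additive $\log T$ in the backlog bound is necessary when $E<\log T$. We also do not claim that (8) is tight for budgets $R<\min\{1/\mu,\sqrt T\}$.

## Appendix A. Proof of Lemma 3

We fix a round and drop the index $t$, writing $y^+=y_{t+1}$. We use $\sigma\ge R+\sum_jW_j\ge4$ and $L_f\le R/4$ repeatedly.

Let $x=\Pi(y-\hat q/\sigma)$ and $y^+=\Pi(y-q/\sigma)$, for arbitrary vectors $\hat q$ and $q$. The optimality conditions of the two projections give, for $u\in\mathcal X_0$,
$$\langle q,y^+-u\rangle\le\tfrac\sigma2\big(\|y-u\|^2-\|y^+-u\|^2-\|y^+-y\|^2\big),$$
$$\langle\hat q,x-y^+\rangle\le\tfrac\sigma2\big(\|y-y^+\|^2-\|x-y^+\|^2-\|x-y\|^2\big).$$
Adding them yields the standard optimistic inequality
$$\langle q,x-u\rangle\le\tfrac\sigma2\big(\|y-u\|^2-\|y^+-u\|^2-\|x-y\|^2-\|x-y^+\|^2\big)+\langle q-\hat q,x-y^+\rangle.\tag{9}$$
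We also use that, for any point $x$,
$$-\tfrac\mu2\|x-u\|^2\le-\tfrac\mu4\|y-u\|^2+\tfrac\mu2\|x-y\|^2.\tag{10}$$

**Lemma 12 (Cost of a displacement).** *Let $w=\Pi(y-\nabla\hat f(y)/\sigma)$, and suppose the learner plays $x\in\mathcal X_0$ with $\|x-w\|\le\delta$. Let $y'=\Pi(y-\nabla f(x)/\sigma)$. Then $\|w-y'\|\le2/\sigma$, and for all $u\in\mathcal X_0$,*
$$f(x)-f(u)\le\tfrac{\sigma-\mu/2}2\|y-u\|^2-\tfrac\sigma2\|y'-u\|^2+\frac{\varepsilon(f)}\sigma+\frac52\delta.$$

*Proof.* The first claim holds because $\Pi$ is nonexpansive.

Let $l=\nabla f(x)$. Since the diameter is at most $1$, we have $\|w-u\|^2-\|x-u\|^2\le2\delta$. Strong convexity and $\mu\le1$ then give
$$f(x)-f(u)\le\langle l,x-u\rangle-\tfrac\mu2\|x-u\|^2\le\langle l,w-u\rangle-\tfrac\mu2\|w-u\|^2+2\delta.$$

Next, $\|l-\nabla\hat f(y)\|\le\sqrt{\varepsilon(f)}+\frac\sigma4\|w-y\|+\frac\sigma4\delta$. Use $\|w-y'\|\le2/\sigma$ on the last term and Young's inequality on the other two:
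$$\langle l-\nabla\hat f(y),w-y'\rangle\le\tfrac\sigma2\|w-y'\|^2+\frac{\varepsilon(f)}\sigma+\tfrac\sigma{16}\|w-y\|^2+\frac\delta2.$$

Now apply (9) and (10) with $w$ in place of $x$ and $y'$ in place of $y^+$. The total coefficient of $\|w-y\|^2$ is $\frac\mu2+\frac\sigma{16}-\frac\sigma2\le0$, and the claim follows. ∎

**Slack rounds.** Let $\lambda=\sum_j\theta_jW_j$. Nonexpansiveness gives $\|x-w\|\le\lambda/\sigma$, and here $y^+=y'$. By Lemma 12,
$$f(x)-f(u)\le\Delta(u)+\frac{\varepsilon(f)}\sigma+\frac{5\lambda}{2\sigma}.$$
For $s=3\theta_j/\sigma\le3/32$, we have $e^{-s}-1\le-s(1-s/2)\le-\frac56s$. Hence $\sum_j(\tilde W_j-W_j)\le-5\lambda/(2\sigma)$, which proves (1).

**Regular rounds.** Write $\xi_j=\theta_jg_j(x)\in[-\frac18,\frac18]$ and $\varepsilon_j=\varepsilon(g_j)$. For $u\in\mathcal X$, convexity gives $\langle\nabla g_j(x),x-u\rangle\ge g_j(x)$. Since $1+\xi_j>0$,
$$\langle q,x-u\rangle\ge f(x)-f(u)+\tfrac\mu2\|x-u\|^2+\sum_jW_j(\xi_j+\xi_j^2).\tag{11}$$

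Because $\bar\theta L_g\le1/4$, we have $L_f+L_g\sum_j\theta_jW_j\le\sigma/4$. Comparing the predicted fields at $x$ and at $y$ therefore gives
$$\|q-\hat q\|\le\sqrt{\varepsilon(f)}+\sum_j\theta_jW_j\sqrt{\varepsilon_j}+\sum_j\theta_jW_j|\xi_j|+\tfrac\sigma4\|x-y\|.$$
Square this bound, and apply the Cauchy–Schwarz inequality to each sum using $\sum_jW_j\le\sigma$:
$$\frac{\|q-\hat q\|^2}{2\sigma}\le\frac{2\varepsilon(f)}\sigma+2\sum_jW_j\theta_j^2(\varepsilon_j+\xi_j^2)+\tfrac\sigma8\|x-y\|^2.\tag{12}$$

In (9), Young's inequality bounds $\langle q-\hat q,x-y^+\rangle-\frac\sigma2\|x-y^+\|^2$ by the left side of (12). Combine (9)–(12). The coefficient of $\|x-y\|^2$ is $\frac\mu2+\frac\sigma8-\frac\sigma2\le0$, and $2\theta_j^2\le\frac14$. We obtain
$$f(x)-f(u)+\sum_jW_j\big(\xi_j+\tfrac34\xi_j^2-2\theta_j^2\varepsilon_j\big)\le\Delta(u)+\frac{2\varepsilon(f)}\sigma.$$

Finally, let $b=\theta_j^2\varepsilon_j\le1/16$. We have $e^{\xi_j}\le1+\xi_j+\frac34\xi_j^2$, and
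$$e^{\xi_j}-e^{\xi_j-3b}\ge\tfrac78\cdot3b\big(1-\tfrac32b\big)\ge2b.$$
Therefore $\tilde W_j-W_j=W_j(e^{\xi_j-3b}-1)\le W_j(\xi_j+\frac34\xi_j^2-2b)$, which proves (1). ∎

## Appendix B. Proof of Theorem 7

We again drop the index $t$. We have $\delta\le1/8$, so $x\in\mathcal X_0$ and $\|x-w\|\le\delta$. Also $0\le\kappa\le2/\nu$. Let $v=g^+(x)$, $a=\nabla g(x)$ and $u\in\mathcal X$.

**The step rule is valid.** Suppose first that $v>0$. By convexity and Lemma 12,
$$\langle a,y'-u\rangle=\langle a,x-u\rangle+\delta\langle a,w-p\rangle+\langle a,y'-w\rangle\ge v+\frac\lambda\sigma(1-\kappa)-\frac2\sigma.$$
Since $\Pi$ is nonexpansive,
$$\tfrac\sigma2\big(\|y'-u\|^2-\|y^+-u\|^2\big)\ge2\lambda\langle a,y'-u\rangle-\frac{2\lambda^2}\sigma\ge2\lambda v-\frac{4\lambda}\sigma-\frac{2\lambda^2\kappa}\sigma.$$
The inequality between the two ends also holds when $v=0$, because then $y^+=y'$ and $\kappa=0$.

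Add this to Lemma 12, and use $\lambda^2/\sigma\le\sum_j\theta_j^2W_j$. With $c_j=\frac{13}{2\nu\sigma}+2\theta_j\kappa$, we get
$$f(x)-f(u)+\sum_jW_j\theta_j(2v-c_j)\le\Delta(u)+\frac{\varepsilon(f)}\sigma.$$

Let $s=\theta_jz_j=\theta_j(v-2c_j)$. Then $s\le1/8$ and $s\ge-\frac{13}{32}-\frac18>-1$. We have $e^s-1\le2s$ on $[0,1]$ and $e^s-1\le s/2$ on $[-1,0]$. In either case $e^s-1\le\theta_j(2v-c_j)$, so (1) holds.

**The violation bound.** Lemma 2 gives (2). Apply (3), and then (6) with $S=4\sum_t\kappa_t\le8T/\nu$:
$$\mathrm{CCV}_T\le\frac{13}\nu\sum_t\frac1{\sigma_t}+\frac{32\Lambda}\nu+9\sqrt{\Lambda\sum_t\kappa_t}.$$

It remains to bound $\kappa_t$. In a round with $v>0$,
$$(1-\delta)\langle a,w-p\rangle=\langle a,x-p\rangle\ge-g(p).$$
Thus $\kappa=0$ if $g(p)\le-\nu$, and $\kappa\le1+2g^+(p)/\nu$ otherwise. Hence $\sum_t\kappa_t\le B_T$. Since $\sum_t1/\sigma_t\le2H(T)$, the theorem follows. ∎

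## Appendix C. Proofs of the Lower Bounds

We use two reductions.

*Derandomization.* In a simple instance, the prediction errors do not depend on the actions. On a fixed instance, replacing $x_t$ by $\mathbb E[x_t]$ does not increase the regret or the violation, by Jensen's inequality. So we may assume that the learner is deterministic, and we may build the instance adaptively.

*Padding.* Suppose $u\in\mathcal X_0$ satisfies the constraints of the first $t$ rounds. Fill the remaining rounds with the loss $\frac\mu2\|x-u\|^2$ and the constraint $g\equiv0$, both predicted exactly. This adds no error or violation, and it does not decrease the regret against $u$. So the learner's guarantees also hold at time $t$.

Let $e_1,\dots,e_{2T}$ be the standard basis.

### Proof of Theorem 8

Let $v=1/(12V)$ and $u_1=0$. In round $t$, announce
$$f_t(x)=\tfrac\mu2\|x-u_t\|^2-\tfrac12\langle e_t,x\rangle,\qquad\nabla\hat g_t\equiv e_t.$$

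- If $\langle e_t,x_t\rangle>-v/2$, call the round a *test*. Set $g_t(x)=\langle e_t,x\rangle+v$ and $u_{t+1}=u_t-ve_t$.
- Otherwise set $g_t(x)=\langle e_t,x\rangle$ and $u_{t+1}=u_t$.

The predictions are exact, and $g_s(u_{t+1})=0$ for all $s\le t$.

Let $n_t$ be the number of tests up to round $t$. We claim that $n_t\le2V/v$ and $u_{t+1}\in\mathcal X_0$. If $n_{t-1}\le2V/v$, then $\|u_{t+1}\|^2\le2Vv+v^2<1/4$. So padding applies, and the CCV so far is at most $V$. Each test contributes at least $v/2$ to it, which completes the induction.

For $s\le t$,
$$f_s(x_s)-f_s(u_{t+1})\ge-\tfrac12g_s(x_s)-\tfrac\mu2\|u_{t+1}-u_s\|^2.$$
The first term on the right is at least $v/4$ in a round that is not a test. Over the tests it sums to at least $-V/2$. Moreover, $\sum_{s\le t}\|u_{t+1}-u_s\|^2=v^2S_t$, where $S_t$ is the sum of the test times up to $t$. Therefore
$$R\ge\frac{(t-n_t)v}4-\frac V2-\frac\mu2v^2S_t.$$
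Using $n_tv\le2V$, this rearranges to $t\le48V(R+V)+2\mu vS_t$.

Let $s_1<\dots<s_n$ be the test times, and put $s_{n+1}=T+1$ and $A=49V(R+V)$. Taking $t=s_{i+1}-1$ gives
$$s_{i+1}\le A+2\mu v(s_1+\dots+s_i).$$
By induction, $s_{i+1}\le A(1+2\mu v)^i$. Since $nv\le2V$, we conclude that $T\le Ae^{4\mu V}$.

For the last claim, there are three cases.

- If $V\le R$, then $T/R\le98Ve^{4\mu V}$. This gives $H(T)\le98V$ when $\mu=0$, and $1+\mu T/R\le e^{102\mu V}$ when $\mu>0$.
- If $V>R\ge\sqrt T$, then $V\ge T/R\ge H(T)$.
- If $V>R\ge1/\mu$, then $1+\mu T/R\le1+\mu^2T\le1+98(\mu V)^2e^{4\mu V}\le e^{18\mu V}$.

In each case $H(T)\le102V$. ∎

### Proof of Theorem 9

Let $n=\lceil E/K\rceil\le E+1$ and $\beta=\sqrt{E/(nK)}\le1$. The game has $K$ stages, and the predicted constraint gradient is always $0$. In stage $k$, let $b_k=e_{T+k}$ and announce the loss
$$f_t(x)=\tfrac\mu2\|x\|^2-\tfrac12\langle b_k,x\rangle.$$

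If $\langle b_k,x_t\rangle<1/16$, set $g_t\equiv0$. Otherwise the round is a *test*. Choose $a_t\in\{e_t,-e_t\}$ with $\langle a_t,x_t\rangle\le0$, and set
$$g_t(x)=\frac\beta{\sqrt2}\Big\langle\frac{b_k}{\sqrt n}-a_t,\ x\Big\rangle.$$
A stage ends with its $n$th test. After stage $K$, pad with $u=0$. Each test has prediction error at most $\beta^2$, so the total error is at most $E$.

We show that all stages finish. Suppose stage $k$ starts after $t_{k-1}$ rounds, and let $t$ be any round in it. Consider
$$u=\frac14\Big(b_k+\frac1{\sqrt n}\sum_sa_s\Big),$$
where $s$ ranges over the tests of stage $k$ up to round $t$. Then $\|u\|^2\le1/8$, and all constraints so far vanish at $u$.

The loss of $u$ is at most $1/32$ in each earlier round, and at most $-3/32$ in each round of stage $k$. The learner's loss is always at least $-1/4$. It is at least $-1/32$ in the rounds of stage $k$ that are not tests. If there have been $q$ such rounds, padding gives
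$$R\ge\frac q{16}-\frac9{32}(t_{k-1}+n).$$
Hence $t\le t_{k-1}+n+q\le6t_{k-1}+16(R+n)$. By induction from $t_0=0$, every round of stage $k$ satisfies $t<4\cdot6^k(R+n)\le T$. So all $K$ stages finish before round $T$.

Each of the $nK$ tests has $g_t(x_t)\ge\beta/(16\sqrt{2n})$, and every other round has $g_t(x_t)=0$. The sum is therefore at least $\sqrt{EK}/(16\sqrt2)\ge\sqrt{EK}/23$. ∎

### Proof of Proposition 10

Use the losses $\frac\mu2\|x\|^2$, and predict the constraint gradients $e_t$ and $-e_t$. After seeing $x_t$, choose $b_t=\pm1/(2\sqrt T)$ with $b_t\langle e_t,x_t\rangle\le0$. Set $g_{t,1}(x)=\langle e_t,x\rangle-b_t$ and $g_{t,2}=-g_{t,1}$.

The point $\sum_tb_te_t$ lies in $\mathcal X_0$ and satisfies every constraint. Each round contributes at least $1/(2\sqrt T)$ to the CCV, so $\mathrm{CCV}_T\ge\sqrt T/2$. ∎
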